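# Iterative solution of the stochastic minimax control problem on random Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast value iteration computes the least expected maximum cost of a random controlled Markov chain. The chain has $N$ states and uniform random costs. Each state has $k$ actions and each action has $d$ equally likely random successors, with $k,d\ge2$ fixed. For $\ln N\ll\ln n\ll(N/\ln N)^{1/3}$, the uniform error after $n$ iterations from zero is, with high probability, $(\kappa^2+o(1))/(\log_d n)^2$, where $\kappa$ is explicit. The discounted approximation obeys the same law. Accuracy $N^{-2/3}$ requires $\exp(N^{1/3+o(1)})$ iterations. A different initial function makes the number of iterations polynomial.

**Key-words:** minimax control, random Markov chain, value iteration, vanishing discount, average-case analysis.

**AMS Classification:** 93E20, 90C40, 60C05

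## 1 The minimax problem with random data

Di Marco and González [7] minimize the expected maximum of a cost along a finite controlled Markov chain. They compute the optimal cost by value iteration and by a vanishing discount method. They show that the first method is slow on a chain with very small transition probabilities, and they test the second on randomly generated data.

We ask how fast these methods converge on a large random chain that has no small transition probabilities. We find that both converge logarithmically over a very long range. The reason is that the running maximum must reach a critical level, and just below that level the controller can postpone any further cost for an extremely long time.

### Description of the problem

Fix integers $k,d\ge2$. The states form $\Omega=\{1,\dots,N\}$ and the actions form a set $A$ with $|A|=k$. Each pair $(i,a)$ has a cost $f(i,a)$, uniform in $[0,1]$, and $d$ *pointers* $\omega_1(i,a),\dots,\omega_d(i,a)$, uniform in $\Omega$. All these variables are independent. The controlled chain $Y$ follows one of the pointers at random:
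$$p_{i,j}(a)=\frac1d\,\big|\{m:\omega_m(i,a)=j\}\big| .$$
Sparse random chains are common test problems (see [1]).

Let $F$ consist of $0$ and the values of $f$. Given $z_0=t\in F$ and actions $a_n$, put $z_{n+1}=\max\{z_n,f(Y_n,a_n)\}$. Minimizing over non-anticipative policies with $Y_0=i$, we define
$$v(t,i)=\min\mathbb E\sum_{n\ge0}(z_{n+1}-z_n),\qquad V_\lambda(t,i)=\min\mathbb E\sum_{n\ge0}\lambda^n(z_{n+1}-z_n),\quad0<\lambda<1 .$$
The minimax value is $u(i)=v(0,i)$. By [7], the monotone operator
$$(Mw)(t,i)=\min_{a\in A}\Big\{(f(i,a)-t)^++\sum_jp_{i,j}(a)\,w(\max\{t,f(i,a)\},j)\Big\}$$
satisfies $Mv=v$ and $M^n0\uparrow v$.

Algorithm 1 of [7] computes $M^n0$. Algorithm 2 lets $\lambda$ increase to $1$. For each $\lambda$ it finds a feedback on $F\times\Omega$ that is optimal for $V_\lambda$, and computes its undiscounted cost $w_\lambda$. It stops when $w_\lambda-V_\lambda\le\varepsilon$.

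With the maximum norm on $F\times\Omega$, we study
$$n(\varepsilon)=\min\{n:\|v-M^n0\|\le\varepsilon\},\qquad H(\varepsilon)=\inf\Big\{\frac1{1-\lambda}:\|v-V_\lambda\|\le\varepsilon\Big\}.$$
Let $q_*\in(0,1)$ be the root of $\sum_{j=0}^{k-1}(1-q)^{-j}=kd$, and put
$$x_*=1-(1-q_*)^k,\qquad t_*=\frac{q_*}{x_*^d},\qquad \kappa=\pi\left(\frac{2d\,t_*}{(k-1)d\,\frac{q_*}{1-q_*}-d+1}\right)^{1/2},\qquad\sigma=\Big(\frac{\ln N}N\Big)^{1/3}.$$
We shall prove that, with high probability, both $n(\varepsilon)$ and $H(\varepsilon)$ equal
$$d^{(\kappa+o(1))/\sqrt\varepsilon}\qquad\text{when }\ \sigma^2\ll\varepsilon\ll(\ln N)^{-2}.$$
The lower bound needs only $\sigma^2\ll\varepsilon\ll1$.

**Remark 1.1** Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to $1$ over the data. A bound containing $o(1)$ holds w.h.p. with any fixed tolerance in its place. The positive constants $c,C$ depend only on $k,d$ and may change from line to line.

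## 2 Conversion to a problem on ranks

This section holds for every realization of the data.

### 2.1 Ranks and the critical level

**Definition 2.1** For a level $t\in[0,1]$ and $U\subset\Omega$, let $\Phi_t(U)$ be the set of states that have an action of cost at most $t$ with all its pointers in $U$. Put
$$U_0(t)=\Omega,\qquad U_{l+1}(t)=\Phi_t(U_l(t)),\qquad x_l(t)=|U_l(t)|/N .$$
The *rank* of $i$ is $r_t(i)=\sup\{l:i\in U_l(t)\}$. The *core* is $U_\infty(t)=\bigcap_lU_l(t)=U_N(t)$. The *critical level* $\tau\in F$ is the least level whose core is not empty.

This is the usual attractor construction for safety problems (see [2]). The sets $U_l(t)$ decrease with $l$ and increase with $t$. The rank is the only solution, with values in $\{0,1,\dots,\infty\}$, of
$$r(i)=\max\Big(\{0\}\cup\big\{1+\min_m r(\omega_m(i,a)):f(i,a)\le t\big\}\Big),\tag{1}$$
because every solution satisfies $\{r\ge l+1\}=\Phi_t(\{r\ge l\})$.

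**Proposition 2.1** *Let $t\in F$.*

1. *If $r_t(i)=r<\infty$, then under any policy started at $i$, one of the first $r+1$ costs exceeds $t$ with probability at least $d^{-r}$.*
2. *If $r_t(i)=\infty$, then $v(t,i)=0$.*
3. *$v(t,i)=(\tau-t)^++v(\max\{t,\tau\},i)$.*

**Proof.** By (1), each action at a state of finite rank either costs more than $t$ or has a pointer of smaller rank. This gives 1 by induction. The chain can be kept in the core with costs at most $t$, which gives 2. Below $\tau$ all ranks are finite. So, by 1, the maximum cost is almost surely at least $\tau$ under every policy, which gives 3. □

### 2.2 Error bounds

**Proposition 2.2** *Let $0\le w\le v$ and $Mw\ge w$. Let $\varepsilon'\ge0$ and the integer $R\ge0$ be such that each $(t,i)\in F\times\Omega$ satisfies $r_t(i)\le R$ or $(v-w)(t,i)\le\varepsilon'$. Let $S$ be the first time at which $(v-w)(z_n,Y_n)\le\varepsilon'$. Then, under any policy,*
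$$\mathbb ES\le\Theta:=kN(R+1)d^R,\qquad\text{and moreover}\qquad\|v-M^nw\|\le\varepsilon'+2^{-\lfloor n/(2\Theta)\rfloor}.$$

**Proof.** Divide time into blocks of length $R+1$. A block that begins before $S$ increases $z$ with conditional probability at least $d^{-R}$, and $z$ increases at most $kN$ times. Hence $\mathbb ES\le\Theta$. The same bound applies after any history, so Markov's inequality gives $P(S>n)\le2^{-\lfloor n/(2\Theta)\rfloor}$.

Take the policy that attains $M^nw(t,i)$, and let $S'=\min\{S,n\}$. Since $M^{n-S'}w\ge w$ and $Mv=v$,
$$M^nw(t,i)\ge\mathbb E\{z_{S'}-t+w(z_{S'},Y_{S'})\},\qquad v(t,i)\le\mathbb E\{z_{S'}-t+v(z_{S'},Y_{S'})\}.$$
Therefore $0\le v(t,i)-M^nw(t,i)\le\varepsilon'+P(S>n)$. □

**Remark 2.1** The increments of $z$ are non-negative and their sum is at most $1$. Comparing the two costs for each policy, we obtain
$$M^n0-n(1-\lambda)\le V_\lambda\le M^n0+\lambda^n.\tag{2}$$

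## 3 The ranks of a random chain

### 3.1 The limit recursion

We compare $x_l(t)$ with the iterates of a scalar map. Put
$$\varphi_t(x)=1-(1-tx^d)^k,\qquad e_l(t)=x_{l+1}(t)-\varphi_t(x_l(t)).$$

**Proposition 3.1** *There is $c_0\in(0,x_*/2)$ such that w.h.p., for all $t\le t'$ and $l'\le l\le\infty$,*
$$|e_l(t)|\le C\sigma^{3/2},\tag{3}$$
$$|e_l(t)-e_{l'}(t')|\le C\sigma^{3/2}\big(\sigma+t'-t+x_{l'}(t')-x_l(t)\big)^{1/2},\tag{4}$$
$$x_{l+1}(t)\le\tfrac34x_l(t)\quad\text{whenever }x_l(t)\le c_0.\tag{5}$$

**Proof.** W.h.p. no cell of the grid $G=N^{-3}\mathbb Z\cap[0,1]$ contains two costs. Levels can then be rounded monotonically to adjacent points of $G$ without changing the sets $\{f\le t\}$. So we may assume $t,t'\in G$ and $l\le N$.

We reveal the states one at a time, as in [11, 13]. Call an ordering $o_1,\dots,o_N$ of $\Omega$ *adapted* if $o_{s+1}$ is determined by the costs and by which pointers equal each of $o_1,\dots,o_s$. A pointer equal to $o_s$ has *position* $s$. For fixed costs, the positions determine $o_1,o_2,\dots$ successively, and hence determine the pointers. The map from pointers to positions is thus a bijection. It follows that the positions are independent, uniform, and independent of the costs.

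Let $I_i(t,s)$ indicate that $i$ has an action of cost at most $t$ whose positions all exceed $s$. For fixed $(t,s)$ these indicators are independent, with mean $\varphi_t(1-s/N)$, and
$$\sum_iI_i(t,s)=|\Phi_t(\Omega\setminus\{o_1,\dots,o_s\})| .$$
For $s'\le s$, the difference $I_i(t',s')-I_i(t,s)$ is an indicator with mean at most $C(t'-t+(s-s')/N)$. By Bernstein's inequality, an average of $N$ independent indicators of mean $m$ lies within $C(\sigma^{3/2}\sqrt m+\sigma^3)$ of $m$, except with probability $N^{-12}$.

Now list the states in the order in which they leave the sequence
$$U_0(t')\supset\dots\supset U_{l'}(t')\supset U_{l'}(t')\cap U_1(t)\supset\dots\supset U_{l'}(t')\cap U_l(t)=U_l(t).$$
Ties and the remaining states are ordered by index. This ordering is adapted, because $\Phi_t(U)$ is determined by the costs and the pointers into $\Omega\setminus U$. A union bound over the $O(N^{10})$ choices of $(t,t',l,l',s,s')$ proves (3) and (4).

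If (5) fails, some set of size $s\le c_0N$ contains more than $3s/4$ states having an action with all its pointers in the set. The probability of this is at most
$$\sum_{1\le s\le c_0N}\Big(\frac{eN}s\Big)^s2^s\Big(\frac{ks^2}{N^2}\Big)^{3s/4}=\sum_{1\le s\le c_0N}\Big(2ek^{3/4}\sqrt{s/N}\Big)^s,$$
which tends to $0$ if $c_0$ is small. □

**Remark 3.1** Differentiation gives
$$\frac{x\varphi_t'(x)}{\varphi_t(x)}=\mu(tx^d),\qquad\mu(q)=\frac{kd}{\sum_{j<k}(1-q)^{-j}},\qquad\frac{x\varphi_t''(x)}{\varphi_t'(x)}=d-1-(k-1)d\frac{tx^d}{1-tx^d}.$$
We have $\mu'<0$ on $[0,1)$ and $\mu(q_*)=1$. The function $q/(1-(1-q)^k)^d$ has logarithmic derivative $(1-\mu(q))/q$ and equals $1$ at $q=1$, so $t_*<1$. Likewise, $\varphi_{t_*}(x)/x$ has its unique maximum at $x_*$, where it equals $1$, and this maximum is non-degenerate. Put
$$\alpha=\partial_t\varphi_t(x_*)\big|_{t=t_*}=\frac{x_*}{d\,t_*},\qquad\beta=-\tfrac12\varphi_{t_*}''(x_*)>0,\qquad D(x)=x-\varphi_{t_*}(x).$$
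Then $\kappa=\pi/\sqrt{\alpha\beta}$ and $D(x_*+y)=\beta y^2+O(|y|^3)$. Moreover,
$$D(x)\ge c(x-x_*)^2\ \text{ on }[c_0,1],\qquad\varphi_{t_*}'(x)\le1-c(x-x_*)\ \text{ on }[x_*,1].\tag{6}$$
On $[c_0,1]$ we also have $\partial_t\varphi_t\ge c$ for $t\le(1+t_*)/2$, and $\varphi'_t\ge c$ for $t$ near $t_*$.

### 3.2 Location of the critical level

The next two propositions are deterministic consequences of (3)–(5). For $0<\delta<\tau$ we write
$$\bar x=x_\infty(\tau),\qquad\xi_l=x_l(\tau)-\bar x\ge0,\qquad\Delta_l=x_l(\tau)-x_l(\tau-\delta)\ge0 .$$
From (4),
$$\xi_{l+1}=\varphi_\tau(\bar x+\xi_l)-\varphi_\tau(\bar x)+O\big(\sigma^{3/2}\sqrt{\sigma+\xi_l}\big),\tag{7}$$
$$\Delta_{l+1}\le\varphi_\tau(x_l(\tau))-\varphi_\tau(x_l(\tau)-\Delta_l)+C\delta+C\sigma^{3/2}\sqrt{\sigma+\delta+\Delta_l}.\tag{8}$$

**Proposition 3.2** *W.h.p., $|\tau-t_*|\le C\sigma^{3/2}$ and $|\bar x-x_*|\le C\sigma$.*

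**Proof.** Let $C_1$ be a large constant. At the level $t=t_*+C_1\sigma^{3/2}$, (3) shows that $x_l\ge x_*$ implies $x_{l+1}\ge x_*$. Hence $\tau\le t$. By (5), $\bar x>c_0$. Also,
$$0\le D(\bar x)=\varphi_\tau(\bar x)-\varphi_{t_*}(\bar x)+e_\infty(\tau).\tag{9}$$
This gives $\tau\ge t_*-C\sigma^{3/2}$. In particular, $\varphi_\tau'=\varphi_{t_*}'+O(\sigma^{3/2})$.

Suppose that $b=x_*-\bar x\ge C_1\sigma$. By (6), $\varphi_\tau(x_*)-\varphi_\tau(\bar x)\ge b+cb^2$. If $\xi_l=b+y$ with $y\ge0$, then (7) gives
$$\xi_{l+1}\ge b+cb^2+cy-C\sigma^{3/2}(\sqrt b+\sqrt y)\ge b .$$
This contradicts $\xi_0\ge b$ and $\xi_N=0$.

Suppose instead that $b=\bar x-x_*\ge C_1\sigma$, and take $\delta=\sigma^2$. If $\Delta_l\le b/2$, then (6) and (8) give
$$\Delta_{l+1}\le(1-cb)\,b/2+C\sigma^{3/2}\sqrt b\le b/2 .$$
Since $\Delta_0=0$, the core at $\tau-\delta$ is not empty, contrary to the definition of $\tau$. □

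### 3.3 The number of ranks

**Proposition 3.3** *W.h.p. the following hold at the level $\tau-\delta$, where $\delta$ may depend on the data.*

1. *Let $\delta\to0$ and $\delta/\sigma^2\to\infty$. For small fixed $\eta>0$, the number of $l$ with $|x_l-x_*|\le\eta$ is $(\kappa+O(\eta)+o(1))/\sqrt\delta$. All ranks are at most $(\kappa+o(1))/\sqrt\delta+C\ln N$.*
2. *Let $0<\delta\le\sigma^2$ and let $C_1$ be a large constant. The number of $l$ with $0<x_l\le x_*-C_1\sigma$ is at most $C/\sigma$.*

**Proof.** Put $\rho=\sigma+\sqrt\delta$ and $y_l=x_l(\tau-\delta)-x_*$. We first show that
$$\xi_l+\Delta_l\le C(\rho+|y_l|)\quad\text{for all }l.\tag{10}$$
Since $\xi_l-\Delta_l=y_l+O(\sigma)$, it suffices to bound either term.

On $[\bar x,1]$ we have $\varphi_\tau'(x)\le1+C\sigma-c(x-\bar x)$. By (7), $\xi_{l+1}\le\xi_l-c\xi_l^2$ while $\xi_l\ge C_1\sigma$. Hence $\xi_l\le C(\sigma+1/l)$, which proves (10) for $l\ge c/\rho$. On $[\bar x-\rho,1]$ we have $\varphi_\tau'\le1+C\rho$. By (8), $\Delta_{l+1}\le\Delta_l+C\rho^2$ while $\Delta_l\le\rho$, which proves (10) for $l\le c/\rho$.

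Two applications of (4), together with (10), give
$$e_l(\tau-\delta)=e_\infty(\tau)+O\big(\sigma^{3/2}\sqrt{\rho+|y_l|}\big).$$
By (9) and Proposition 3.2,
$$e_\infty(\tau)=-(\varphi_\tau-\varphi_{t_*})(x_*+y_l)+O(\sigma^2+\sigma^{3/2}|y_l|).$$
Substituting in the definition of $e_l(\tau-\delta)$, we obtain
$$y_l-y_{l+1}=D(x_*+y_l)+\alpha\delta+O\Big(\delta(\rho+|y_l|)+\sigma^{3/2}\sqrt{\rho+|y_l|}\Big).\tag{11}$$

In case 1, the last error term is $o(\delta+y_l^2)$. For $|y_l|\le\eta$ we thus have
$$y_l-y_{l+1}=(1+O(\eta)+o(1))(\alpha\delta+\beta y_l^2),$$
and hence
$$\int_{y_{l+1}}^{y_l}\frac{dy}{\alpha\delta+\beta y^2}=1+O(\eta)+o(1).$$
By (3) and the monotonicity of $\varphi_t$, the first $y_l\le\eta$ is at least $\eta/2$. The core is empty, so these intervals of integration cover $[-\eta,\eta/2]$. The integrals therefore add up to $\kappa/\sqrt\delta-O(1/\eta)$, which gives the count.

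By (6) and (11), at most $C/\eta^2$ indices have $|y_l|>\eta$ and $x_l>c_0$. By (5), at most $C\ln N$ have $0<x_l\le c_0$. Since $\eta$ is arbitrary, the bound on the ranks follows.

In case 2, (6) and (11) give $y_l-y_{l+1}\ge cy_l^2$ when $y_l\le-C_1\sigma$ and $x_l>c_0$. Summing over dyadic ranges of $|y_l|$, we find at most $C/\sigma$ such indices. The remaining ones are bounded by (5). □

**Proposition 3.4** *Fix $\eta>0$. W.h.p.:*

1. *at every level $t\ge\tau$, at most $2\eta N$ states have a finite rank of at least $(C/\eta)\ln N$;*
2. *at every level, all finite ranks are at most $C\sigma^{-1}\ln N$.*

**Proof.** Fix $t\in G$ with $t\ge t_*-\sigma$, and put $Z_l=N(x_{l-1}-x_l)$. Use the adapted ordering given by the sets $U_l(t)$. The variables $J_i=\min\{s:I_i(t,s)=0\}$ are independent and identically distributed, and $U_{l+1}=\{i:J_i>N(1-x_l)\}$. Thus, given $U_0,\dots,U_l$ with $l\ge1$, the states of $U_l$ remain in $U_{l+1}$ independently, each with probability
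$$\frac{\varphi_t(x_l)}{\varphi_t(x_{l-1})}\ge\exp\Big(-\frac{\mu(tx_l^d)\,Z_l}{Nx_l}\Big).$$
So $Z_{l+1}$ is conditionally dominated by a Poisson variable of mean $\mu(tx_l^d)Z_l$.

If $x_l\ge x_*+\theta$ with $\theta\ge C_1\sigma$, then $\mu(tx_l^d)\le1-c\theta$. Hence
$$\mathbb E\{Z_{l+1};\,x_l\ge x_*+\theta\}\le N(1-c\theta)^l .$$
Except with probability $N^{-5}$, at $l=\lceil(C/\theta)\ln N\rceil$ either $U_l$ is the core or $x_l<x_*+\theta$. For $t\ge\tau$ the core has at least $(x_*-C\sigma)N$ states. Taking $\theta=\eta$ and a union bound over $G$ proves 1.

For 2, we count the indices with $Z_l>0$. By the choice $\theta=C_1\sigma$, at most $C\sigma^{-1}\ln N$ of them lie above the window $|x_l-x_*|\le C_1\sigma$. Inside the window, at most $C\sigma^2N=C\sigma^{-1}\ln N$ have $Z_l>1/\sigma$.

While it is in the window, $Z_l$ is dominated by a branching process with Poisson offspring of mean $m=1+C\sigma$. The probabilities $P_j$ that one individual has descendants in generation $j$ satisfy
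$$P_{j+1}=1-e^{-mP_j}\le mP_j-P_j^2/4 ,$$
so $P_j\le C(\sigma+1/j)$. Therefore, whenever $Z_l\le1/\sigma$, the process stops or leaves the window within $\lceil1/\sigma\rceil$ steps with conditional probability at least $c$. Except with probability $N^{-5}$, there are at most $C\sigma^{-1}\ln N$ such indices. We again take a union bound over $G$.

For $t\ge\tau$ no index lies below the window, by Proposition 3.2. For $t<\tau$, monotonicity of the ranks lets us assume $t\ge\tau-\sigma^2$, and Proposition 3.3(2) bounds the indices below the window. □

## 4 Descent through the ranks

By Proposition 2.1, the controller cannot make the probability of losing $\ell$ ranks smaller than $d^{-\ell}$. We now show that this exponent is nearly attained across any range of ranks that contains few states compared with the higher ranks.

Fix a deterministic level $t$ and write $r=r_t$. For $r(i)\ge1$, let $g(i)$ be the first action attaining the maximum in (1). The *tuple* of $i$ is the list of pointers of $(i,g(i))$. Under $g$, the costs are at most $t$ and the rank falls by at most one per step.

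Let $\mathcal G$ be the $\sigma$-field generated by $r$ and $g$. Since (1) has a unique solution, prescribing $r$ and $g$ imposes a separate condition on the data of each state. That condition involves the tuple only through its least rank. Hence, **given $\mathcal G$, the tuples are independent, and the tuple of $i$ is uniform among those of least rank $r(i)-1$.** A similar conditioning on layers is used in [9].

Let $0\le l_0<l_1\le\infty$ be $\mathcal G$-measurable. Put $T=\{r\ge l_1\}$ and $B=\{l_0<r<l_1\}$, and consider the condition
$$|\{l_0\le r<l_1\}|\le\theta\,|T|.\tag{12}$$
We run the chain under $g$ and stop it at rank $l_0$. For $i\in B$, let $h(i)$ be the probability that it reaches rank $l_0$ before entering $T$.

**Proposition 4.1** *For each $\gamma\in(0,1)$ there is $\theta=\theta(\gamma)>0$ such that, under (12), every $i\in B$ satisfies*
$$h(i)\le d^{-(1-\gamma)\ell}+h'(i),\qquad\mathbb E\{h'(i)\mid\mathcal G\}\le d^{-2\ell},\qquad\ell=r(i)-l_0 .$$
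*Here $h'(i)\ge0$ depends only on $\mathcal G$ and on the tuples of $B$.*

**Proof.** Each tuple of $B$ has at least one pointer outside $T$. Call a state *forked* if its tuple has two or more. Given the index of the first pointer of least rank, each other pointer is uniform on a set that contains $T$ and is contained in $\{r\ge l_0\}$. So, given $\mathcal G$, the states of $B$ are forked independently, each with probability at most $d\theta$.

Let $h'(i)$ be the probability that the chain visits $\ell$ distinct states before leaving $B$, and that more than $\gamma\ell$ of the first $\ell$ are forked. Revealing each tuple at the first visit to its state, we get, for small $\theta$,
$$\mathbb E\{h'(i)\mid\mathcal G\}\le2^\ell(d\theta)^{\gamma\ell}\le d^{-2\ell}.$$

A path that reaches rank $l_0$ before $T$ visits at least $\ell$ distinct states of $B$. If it is not counted in $h'(i)$, it makes at least $(1-\gamma)\ell$ steps from states that are not forked. Each such step avoids $T$ with probability $1/d$. □

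**Proposition 4.2** *Assume (12) with $\theta=\theta(\gamma)$, and suppose that $\ell=l_1-1-l_0$ is finite and positive. For $i\in T$, let $\Pi_n(i)$ be the probability of reaching rank $l_0$ within $n$ steps. Then*
$$\mathbb E\{\Pi_n(i)\mid\mathcal G\}\le n\,d^{-(1-\gamma)\ell}+n^2d^{1-2\ell}.$$

**Proof.** The chain can leave $T$ only through $Q=\{r=l_1-1\}$. For $j\in T$, let $\Lambda(j)$ be the sum of $h'$ over those pointers in the tuple of $j$ that lie in $Q$. Decomposing according to the last exit from $T$,
$$\Pi_n(i)\le\sum_{m=1}^n\mathbb E_i\{h(Y_m);\,Y_{m-1}\in T,\,Y_m\in Q\}\le n\,d^{-(1-\gamma)\ell}+n\sum_{j\in T}P_i(j\text{ is visited before time }n)\,\Lambda(j).$$
The probability of visiting $j$ does not depend on the tuple of $j$. By symmetry, a pointer of that tuple that lies in $Q$ is uniform in $Q$. Averaging over this tuple therefore replaces $\Lambda(j)$ by at most $d$ times the mean of $h'$ on $Q$. The probabilities of the visits add up to at most $n$, and Proposition 4.1 completes the proof. □

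**Proposition 4.3** *W.h.p., for all $(t,i)\in F\times\Omega$,*
$$0\le v(t,i)-(\tau-t)^+\le N^Cd^{-r_t(i)/2}.\tag{13}$$

**Proof.** By Proposition 2.1(3) and monotonicity of the ranks, we may assume $t\ge\tau$. Take $\gamma=1/2$, $l_1=\infty$ and $l_0=\lceil C\ln N\rceil$. By Propositions 3.2 and 3.4(1), w.h.p. (12) holds at all these levels.

By Markov's inequality and a union bound, w.h.p. $h'(i)\le N^5d^{-2(r_t(i)-l_0)}$ for all $i\in B$ and all $t\in G$ that satisfy (12). As before, the levels of $G$ represent all levels.

Here $T$ is the core, which the chain never leaves under $g$. So $v(t,i)\le h(i)\le2N^5d^{-(r_t(i)-l_0)/2}$ on $B$. For ranks at most $l_0$ we use $v\le1$, and on the core $v=0$. □

## 5 Iterative computation of the optimal cost

### 5.1 Value iteration

**Theorem 5.1** *Let $\varepsilon=\varepsilon_N\to0$ with $\varepsilon/\sigma^2\to\infty$. Then w.h.p.*
$$\frac{\kappa-o(1)}{\sqrt\varepsilon}\le\log_dn(\varepsilon)\le\frac{\kappa+o(1)}{\sqrt\varepsilon}+C\ln N.\tag{14}$$
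*Moreover, after $n=d^{(\kappa-o(1))/\sqrt\varepsilon}$ iterations, at least $(x_*-o(1))N$ states still satisfy $u(i)-M^n0(0,i)>\varepsilon$.*

**Proof.** Fix a small $\gamma>0$.

*Lower bound.* Choose $\eta\in(0,\gamma]$ with $2\eta\le\theta(\gamma)(x_*-\eta)$. For a large constant $C_2=C_2(k,d)$, put
$$L=(1-C_2\gamma)\kappa/\sqrt\varepsilon,\qquad n=\lfloor d^{(1-2\gamma)L}\rfloor .$$
At each level $t$ that is a multiple of $\gamma\varepsilon$, define
$$l_0=\inf\{l:x_l\le x_*+\eta\},\qquad l_1=\sup\{l:x_l\ge x_*-\eta\}.$$
Call $t$ *slow* if both are finite and $l_1-1-l_0\ge L$. This event belongs to $\mathcal G$ and implies (12).

At a slow level, Proposition 4.2 bounds the conditional expectation of the mean of $\Pi_n$ over $T$ by $(d+1)d^{-\gamma L}$. Hence the probability that this mean exceeds $\gamma^2\varepsilon$ at some slow level is at most $C\gamma^{-3}\varepsilon^{-2}d^{-\gamma L}$, which tends to $0$.

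One of our levels satisfies $(1+2\gamma)\varepsilon\le\tau-t\le(1+3\gamma)\varepsilon$. By Proposition 3.3(1), it is slow. At this level, at least $(1-\gamma)|T|\ge(x_*-2\gamma)N$ states have $\Pi_n(i)\le\gamma\varepsilon$. Using $g$ from any of them, we obtain
$$M^n0(0,i)\le t+\gamma\varepsilon<\tau-\varepsilon\le u(i)-\varepsilon .$$

*Upper bound.* Put $\delta=(1-2\gamma)\varepsilon$. By Proposition 3.3(1), some integer $R\le(\kappa+o(1))/\sqrt\delta+C\ln N$ bounds all ranks at the levels $t\le\tau-\delta$. Increasing $R$ by $O(\ln N)$, we may assume that the right side of (13) is at most $1/N$ whenever $r_t(i)>R$.

Thus $r_t(i)>R$ implies $v(t,i)\le\delta+1/N\le(1-\gamma)\varepsilon$. Proposition 2.2, with $w=0$ and $\varepsilon'=(1-\gamma)\varepsilon$, now gives
$$n(\varepsilon)\le2kN(R+1)d^R\lceil\log_2N\rceil .$$
Since $\gamma$ is arbitrary, the theorem follows. □

**Corollary 5.1** *If $\ln N\ll\ln n\ll(N/\ln N)^{1/3}$, then w.h.p.*
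$$\|v-M^n0\|=\frac{\kappa^2+o(1)}{(\log_dn)^2}.$$
*For the lower bound, the condition $\ln N\ll\ln n$ may be replaced by $n\to\infty$.*

**Proof.** The error decreases with $n$. Apply (14) with $\varepsilon=(1\pm\gamma)\kappa^2/(\log_dn)^2$. □

**Remark 5.1** The stopping test $\|Mw-w\|\le\zeta$ used in [7] does not detect this error. The iterates increase and lie in $[0,1]$, so the test is met within $N|F|/\zeta+1$ steps. If $\zeta$ is a fixed negative power of $N$, the error at that time is w.h.p. still at least of order $(\ln N)^{-2}$.

### 5.2 Vanishing discount

**Theorem 5.2** *Under the hypotheses of Theorem 5.1, (14) holds w.h.p. with $H(\varepsilon)$ in place of $n(\varepsilon)$. Corollary 5.1 holds for $\|v-V_\lambda\|$, with $1/(1-\lambda)$ in place of $n$. For such $\varepsilon$, w.h.p. Algorithm 2 of [7] cannot stop until*
$$1-\lambda\le d^{-(\kappa-o(1))/\sqrt\varepsilon}.$$

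**Proof.** From (2),
$$H(\varepsilon)\le\frac{n((1-\gamma)\varepsilon)}{\gamma\varepsilon},\qquad n((1+\gamma)\varepsilon)\le1+H(\varepsilon)\ln\frac1{\gamma\varepsilon}.$$
Since $\ln(1/\varepsilon)=o(\varepsilon^{-1/2})$, (14) and its corollary carry over. The last assertion follows from $w_\lambda\ge v\ge V_\lambda$. □

The termination of Algorithm 2 is deduced in [7, Remark 3.3] from a bound $w_\lambda-V_\lambda\le K(1-\lambda)$. Let $K$ be the least constant valid for all $\lambda$ and all optimal feedbacks of the discounted problems.

**Theorem 5.3** *W.h.p.,*
$$c\,N^{1/3}(\ln N)^{-1/2}\le\ln K\le C\,N^{1/3}(\ln N)^{2/3}.$$
*The same bounds hold for $\ln n(\varepsilon)$, simultaneously for all $e^{-N}\le\varepsilon\le N^{-2/3}\ln N$.*

**Proof.** Let $\varepsilon_0=N^{-2/3}\ln N$, so that $\varepsilon_0/\sigma^2\to\infty$. We have $n(\varepsilon)\ge n(\varepsilon_0)$ and $H(\varepsilon_0)\le\max\{1,K/\varepsilon_0\}$. Theorems 5.1 and 5.2 give the lower bounds.

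By Propositions 2.1(2) and 3.4(2), Proposition 2.2 applies with $w=0$, $\varepsilon'=0$ and $R=\lceil C\sigma^{-1}\ln N\rceil$. It gives $n(e^{-N})\le CN\Theta$. At time $S$ we have $V_\lambda=v=0$, so an optimal discounted feedback never increases $z$ afterwards. Therefore
$$w_\lambda-V_\lambda=\mathbb E\sum_{m<S}(1-\lambda^m)(z_{m+1}-z_m)\le(1-\lambda)\,\mathbb ES\le(1-\lambda)\Theta .$$
Finally, $\ln\Theta\le CN^{1/3}(\ln N)^{2/3}$. □

### 5.3 A polynomial variant

The slow part of the computation is the approximation of the single number $\tau$. It can be found beforehand from the graph, in the spirit of the qualitative preprocessing used in model checking (see [2]).

**Algorithm A**

*Step 0:* Sort the pairs $(i,a)$ by decreasing cost.

*Step 1:* Delete the most expensive remaining pair, and set $\tau$ equal to its cost.

*Step 2:* Repeatedly delete the states with no action left and the pairs that point to a deleted state. If some state remains, return to Step 1.

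*Step 3:* Set $w^0(t,i)=(\tau-t)^+$ and iterate $w^{n+1}=Mw^n$.

After each Step 2, the remaining states form the core at the levels just below the current value of $\tau$. So Steps 0–2 find the critical level, in $O(N\ln N)$ operations.

**Theorem 5.4** *W.h.p., for all $\varepsilon\in(0,1)$ and $n\ge N^C\varepsilon^{-3}$, Algorithm A satisfies $\|v-w^n\|\le\varepsilon$.*

**Proof.** We have $0\le w^0\le v$. Also $Mw^0\ge w^0$, because $(f-t)^++(\tau-\max\{t,f\})^+\ge(\tau-t)^+$. By (13), Proposition 2.2 applies with $\varepsilon'=\varepsilon/2$ and $R=\lceil2\log_d(2N^C/\varepsilon)\rceil$. Hence $2\Theta\lceil\log_2(2/\varepsilon)\rceil$ iterations suffice. This number is at most $N^C\varepsilon^{-3}$, after increasing $C$. □

## 6 An example

**Example 6.1** Take $k=d=2$, so that every non-zero transition probability is at least $1/2$. Then
$$q_*=\frac23,\qquad x_*=\frac89,\qquad t_*=\frac{27}{32},\qquad\alpha=\frac{128}{243},\qquad\beta=\frac{27}{16}.$$
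In the range of Corollary 5.1, w.h.p.
$$\|v-M^n0\|=\frac{9\pi^2/8+o(1)}{(\log_2n)^2}.$$
To leading order, dividing the error by four requires squaring the number of iterations. The leading term $\kappa/\sqrt\varepsilon$ of $\log_2n(\varepsilon)$ is about $33$ for $\varepsilon=10^{-2}$ and about $105$ for $\varepsilon=10^{-3}$. These are values of the asymptotic formula, not measured counts.

## 7 Conclusion

On sparse random chains, both approximations of [7] follow an inverse square logarithmic law, and the number of value iterations needed grows to $\exp(N^{1/3+o(1)})$. Computing the critical level first makes this number polynomial.

The examples of slow convergence known to us are specially constructed. This is so for value iteration [7, 10], and also for the smoothed lower bounds for policy iteration [6], which perturb a designed instance. The average-case analysis in [5], for a qualitative objective, finds at most logarithmically many iterations in expectation. Here a typical instance is slow, because the minimax criterion selects the critical level by itself, as invasion percolation does [14].

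The closest work to Section 3 concerns the peeling of random graphs and hypergraphs. A plateau of length $\delta^{-1/2}$ near the threshold is studied in [3, 8, 9, 12], and the scale $N^{1/3}$ was observed for cascades in [15]. The passage from such a plateau to the error of a control algorithm rests on Propositions 2.2 and 4.1–4.3. The resulting law has the same form as the Brunet–Derrida correction [4].

Two points remain open:

- the sharp upper bound for the error when $\ln n=O(\ln N)$;
- the discount at which Algorithm 2 stops when $\varepsilon\gg N^{-2/3}$. We have shown only that its test fails for $1/(1-\lambda)<H(\varepsilon)$ and succeeds for $1/(1-\lambda)\ge K/\varepsilon$.

## References

[1] Archibald T.W., McKinnon K.I.M., Thomas L.C., *On the generation of Markov decision processes*, J. Oper. Res. Soc. 46, 1995.

[2] Baier C., Katoen J.-P., *Principles of model checking*, MIT Press, 2008.

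[3] Baxter G.J., Dorogovtsev S.N., Lee K.-E., Mendes J.F.F., Goltsev A.V., *Critical dynamics of the k-core pruning process*, arXiv:1505.05484, 2015.

[4] Brunet É., Derrida B., *Shift in the velocity of a front due to a cutoff*, Phys. Rev. E 56, 1997.

[5] Chatterjee K., Joglekar M., Shah N., *Average case analysis of the classical algorithm for Markov decision processes with Büchi objectives*, arXiv:1202.4175, 2012.

[6] Christ M., Yannakakis M., *The smoothed complexity of policy iteration for Markov decision processes*, arXiv:2212.00083, 2022.

[7] Di Marco S.C., González R.L.V., *A stochastic minimax optimal control problem on Markov chains with infinite horizon*, Rapport de Recherche N°2946, INRIA, 1996.

[8] Gao P., *The stripping process can be slow: part II*, arXiv:1505.02804, 2015.

[9] Gao P., Molloy M., *The stripping process can be slow: part I*, arXiv:1501.02695, 2015.

[10] Haddad S., Monmege B., *Interval iteration algorithm for MDPs and IMDPs*, Theoret. Comput. Sci. 735, 2018.

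[11] Janson S., Łuczak T., Turova T., Vallier T., *Bootstrap percolation on the random graph $G_{n,p}$*, Ann. Appl. Probab. 22, 2012.

[12] Jiang J., Mitzenmacher M., Thaler J., *Parallel peeling algorithms*, arXiv:1302.7014, 2013.

[13] Scalia-Tomba G., *Asymptotic final-size distribution for some chain-binomial processes*, Adv. Appl. Probab. 17, 1985.

[14] Wilkinson D., Willemsen J.F., *Invasion percolation: a new form of percolation theory*, J. Phys. A 16, 1983.

[15] Zhou D., Bashan A., Cohen R., Berezin Y., Shnerb N., Havlin S., *Simultaneous first- and second-order percolation transitions in interdependent networks*, Phys. Rev. E 90, 2014.
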